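# A SHORT CONVERGENCE PROOF FOR THE COLEMAN–LI METHOD ON NONDEGENERATE LINEAR $l_\infty$ PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given that the hybrid method of Coleman and Li converges globally and quadratically on linear $l_\infty$ problems that are primal and dual nondegenerate and have positive optimal value. The line search is the one in their displayed procedure, with coincident breakpoints counted separately in the test for jamming. An example shows that this convention is needed. One orthogonality relation bounds both the multipliers and the search direction, and the quadratic rate is then read off the step equations componentwise.

**Key words.** discrete Chebyshev problem, affine scaling method, global convergence, quadratic convergence

**AMS(MOS) subject classifications.** 65K05, 65K10, 90C05

## 1. Introduction.

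Let $A\in\Re^{n\times m}$ have columns $a_1,\dots,a_m$, where $m>n$, and let $b\in\Re^m$. Call $r$ *feasible* if $r=b-A^Tx$ for some $x$. The linear $l_\infty$ problem is

$$\min\{\psi(r): r\text{ feasible}\},\qquad \psi(r)=\|r\|_\infty. \tag{1.1}$$

Coleman and Li [1] proposed an affine scaling method for (1.1), and a hybrid of that method with Newton's method. Their main result [1, Theorem 16] states that on nondegenerate problems the primal and dual iterates of the hybrid converge to the solution quadratically. The proofs of seven supporting statements are referred to their work on the $l_1$ problem [2]. The rate comes from a theorem of Dennis and Moré [3], adapted to a finite family of nonlinear systems. We know of no other proof. For linear programming, Monteiro, Tsuchiya, and Wang [5] and Saigal [7] simplified the analysis of affine scaling, but their steps never cross a breakpoint.

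The proof given here uses only linear algebra and compactness. It has three parts.

1. Comparing two iterations with the same sign pattern bounds the multipliers and the direction.
2. If the parameter $\theta$ that blends the two methods stays away from zero, the steps are summable and the limit is optimal. Otherwise an optimal cluster point exists by the definition of $\theta$.
3. Near the solution, one iteration squares the error. A single optimal cluster point therefore gives both convergence and the rate.

No Jacobian, perturbed Newton theorem, or result of [1] or [2] is used.

Several ideas are borrowed. Weight-independent bounds on least squares multipliers are due to Dikin [4] (see [11]), Stewart [8], and Todd [9]. Arguing by sign patterns is in the spirit of [8] and O'Leary [6]. Bounding the direction by the rate of descent, in order to sum the steps, is due to Tseng and Luo [10]; we extend this to steps that cross breakpoints. Lemma 4 follows the plan of [1, Lemma 8 and Theorem 9], and the stepsize estimate in Lemma 6 corresponds to [1, Lemma 14].

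We write $\|\cdot\|$ for the $\infty$-norm and $e_i$ for the $i$th unit vector. We put $\sigma=\operatorname{sgn}(r)$, with $\operatorname{sgn}(0)=1$, and $\mathcal A(r)=\{i:|r_i|=\psi(r)\}$.

DEFINITION 1. Problem (1.1) is *primal nondegenerate* if, at each feasible $r$, the vectors $\sigma_ia_i$, $i\in\mathcal A(r)$, are affinely independent.

DEFINITION 2. Problem (1.1) is *dual nondegenerate* if each nonzero solution of $A\lambda=0$ has at least $n+1$ nonzero components. Equivalently, any $n$ columns of $A$ are linearly independent.

*Assumption.* Throughout, (1.1) is primal and dual nondegenerate, and its optimal value $\psi^*$ is positive.

*Note.* These are the hypotheses used in [1]. Positivity of $\psi^*$ follows from Definition 1 when $m>n+1$, and the proof of [1, Theorem 9] treats it as part of nondegeneracy.

## 2. The algorithms.

Within iteration $k$ we drop the superscript $k$, and we write $r^+,\lambda^+$ for $r^{k+1},\lambda^{k+1}$. The parameters $\tau,\gamma\in(0,1)$ are fixed, $r^0$ is feasible, and $\lambda^0$ is arbitrary.

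**2.1. The search direction.** Let $j$ be the index with $|r_j|=\psi(r)$, and let $g=\sigma_je_j$. Define the invertible matrix $T$ by

$$(T^{-1}y)_j=\sigma_jy_j,\qquad (T^{-1}y)_i=\sigma_jy_j-\sigma_iy_i\quad(i\ne j).$$

Put $s=T^{-1}r$ and $u(y)=T^T(g-y)$. Explicitly,

$$s_j=\psi(r),\quad u_j(y)=1-\sigma^Ty;\qquad s_i=\psi(r)-|r_i|,\quad u_i(y)=\sigma_iy_i\quad(i\neq j).$$

We abbreviate $u=u(\lambda)$ and $u^+=u(\lambda^+)$. *Algorithm* 1, the affine scaling method, takes $\theta=1$. *Algorithm* 2, the hybrid, takes

$$\theta=\frac{\rho}{\gamma+\rho},\qquad \rho=\frac{\|\operatorname{diag}(s)u\|_2}{\psi(r^0)}+\max_i\max(-\sigma_i\lambda_i,0). \tag{2.1}$$

The preceding line search may have *marked* one index; this is the flag *mod* of [1]. Set

$$\delta_i=(1-\theta)|u_i|+\begin{cases}\theta/2&\text{if $i$ is marked,}\\ \theta&\text{otherwise,}\end{cases}\qquad D^2=\operatorname{diag}(s_i/\delta_i). \tag{2.2}$$

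(For Algorithm 1 this is the scaling analyzed in [1, §5, (5.2)]. Figure 2 of [1] prints the factor for the marked index differently.)

Let $d_x$ minimize $\|D^{-1}T^{-1}A^Td_x-DT^Tg\|_2$, and put

$$d=-A^Td_x,\qquad \lambda^+=g+T^{-T}D^{-2}T^{-1}d.$$

A *run* is an infinite sequence $\{(r^k,\lambda^k)\}$ generated by one of the algorithms. As in [1], this presupposes that every iteration is defined, so that $s>0$ and $\delta>0$. Then $\theta>0$, since $\theta=0$ would force $u=0$ and $\delta=0$.

Let $p=-T^{-1}d$. The normal equations and the formula for $\lambda^+$ say that

$$A\lambda^+=0,\qquad \delta_ip_i=s_iu_i^+\quad(1\le i\le m). \tag{2.3}$$

We have $u(y)^Tp=(y-g)^Td$, and $d$ is orthogonal to the null space of $A$. Hence

$$u(y)^Tp=p_j\qquad\text{whenever }Ay=0. \tag{2.4}$$

In particular,

$$p_j=\sum_{i=1}^m s_i(u_i^+)^2/\delta_i>0. \tag{2.5}$$

The sum is positive because $u^+=0$ would give $\lambda^+=g$, and so $a_j=0$.

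**2.2. The line search.** The function $t\mapsto\psi(r+td)$ is the maximum of the $2m$ lines $\pm(r_i+td_i)$. We call $\sigma_i(r_i+td_i)$ *line $i$*, and its negative a *mirror line*. A line *falls* if its slope is negative. Line $j$ is the *leader*. It equals $\psi(r)-tp_j$, so it falls.

Every other line starts strictly below the leader. A value $t>0$ at which it crosses the leader is a *breakpoint*; these values form the set (2.10) of [1]. For $i\ne j$, line $i$ has slope $p_i-p_j$ and lies $s_i-tp_i$ below the leader. It therefore has a breakpoint exactly when $u_i^+>0$, namely

$$\alpha_i=s_i/p_i=\delta_i/u_i^+. \tag{2.6}$$

A line that starts a distance $\omega$ below the leader cannot cross before $\omega/(2\|d\|)$. For mirror lines, $\omega\ge\psi^*$.

Figure 1 restates Line Search Procedure 2 of [1]. When $\theta=1$ it is their Procedure 1.

> *Step* 1. Visit the breakpoints in increasing order. *Pass* a breakpoint if all lines crossing there fall, but pass at most one if $\theta\le0.01$. Stop at the first breakpoint $\beta$ that is not passed. Let $\beta'$ be the previous breakpoint, or $0$ if there is none.
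>
> *Step* 2. Set $\tau^k=\max(\tau,1-\theta)$, $\alpha=\beta'+\tau^k(\beta-\beta')$, and $r^+=r+\alpha d$.
>
> *Step* 3. Erase any mark. If $\beta'=0$, let $l$ and $\ell$ be the indices of the first and second lines to cross, and mark $l$ if
> $$|\sigma_l\lambda_l^+-\sigma_\ell\lambda_\ell^+|<(1-\tau^k)\sigma_l\lambda_l^+. \tag{2.7}$$

FIG. 1. *The line search.*

In Step 3, lines that cross simultaneously are counted separately, in any order. Section 5 discusses this convention and the choice of breakpoints.

Step 1 terminates because the mirror of the leader rises. On $[0,\beta]$, the function $\psi(r+td)$ is a maximum of falling lines, so it decreases. If $\beta_1$ denotes the first breakpoint, it follows that

$$\tau^k\beta\le\alpha\le\beta,\qquad \Delta_k\overset{\rm def}{=}\psi(r^k)-\psi(r^{k+1})\ge\tau\beta_1p_j. \tag{2.8}$$

Thus $r^k$ and $s^k$ are bounded, and $\sum_k\Delta_k<\infty$.

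## 3. Global convergence.

Fix a run. Positive constants $c$, and those implied by $O(\cdot)$, may depend on the run but not on $k$.

Call $(\bar r,\bar\lambda)$ a *stationary pair* if $\bar r$ is feasible and, with $\mathcal A=\mathcal A(\bar r)$ and $\mu_i=\bar\sigma_i\bar\lambda_i$,

$$A\bar\lambda=0,\qquad \bar\lambda_i=0\quad(i\notin\mathcal A),\qquad \sum_{i\in\mathcal A}\mu_i=1.$$

Call it an *optimal pair* if also $\mu\ge0$.

LEMMA 1. *Let $(\bar r,\bar\lambda)$ be a stationary pair.*

(a) *$|\mathcal A|=n+1$, and $\mu_i\ne0$ for $i\in\mathcal A$.*

(b) *A vector $y$ with $Ay=0$ is determined by $\sum_{i\in\mathcal A}\bar\sigma_iy_i$ and the components $y_i$, $i\notin\mathcal A$. In particular, $\bar r$ determines $\bar\lambda$.*

(c) *For each $j\in\mathcal A$, a vector $z$ in the range of $A^T$ is determined by the differences $\bar\sigma_jz_j-\bar\sigma_iz_i$, $i\in\mathcal A$.*

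(d) *If the pair is optimal, then $\bar r$ is the unique solution of* (1.1).

*Proof.* Definition 1 gives $|\mathcal A|\le n+1$, and Definition 2 gives at least $n+1$ nonzero $\mu_i$. This proves (a). The vectors $\bar\sigma_ia_i$, $i\in\mathcal A$, thus form an affine basis of $\Re^n$. They have no affine dependence, which gives (b), and their differences span $\Re^n$, which gives (c).

If $\mu\ge0$, every feasible $r$ satisfies $\psi(r)\ge\bar\lambda^Tr=\bar\lambda^T\bar r=\psi(\bar r)$. Equality forces $r_i=\bar r_i$ on $\mathcal A$, and then $r=\bar r$ by (c). □

Two observations will be used repeatedly. First, if an iterate $r$ is close enough to $\bar r$, then $j\in\mathcal A$ and $\sigma=\bar\sigma$ on $\mathcal A$. Put $B=\mathcal A-\{j\}$. Then $u_i(\bar\lambda)$ equals $\mu_i$ on $B$ and zero elsewhere, so (2.4) gives

$$p_j=\sum_{i\in B}\mu_ip_i,\qquad\text{where}\quad\sum_{i\in B}\mu_i=1-\mu_j. \tag{3.1}$$

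Second, let $Ay^k=0$. Along any subsequence,

$$(r^k,y^k)\to(\bar r,\bar\lambda)\ \text{ and }\ \operatorname{diag}(s^k)u(y^k)\to0\quad\Longrightarrow\quad(\bar r,\bar\lambda)\text{ is stationary}. \tag{3.2}$$

Indeed, $s_j\ge\psi^*$ gives $\sigma^Ty^k\to1$. For $i\notin\mathcal A(\bar r)$, eventually $i\neq j$ and $s_i\ge c$, so $y_i^k\to0$. On $\mathcal A(\bar r)$, eventually $\sigma=\bar\sigma$.

LEMMA 2. *The sequence $\{\lambda^k\}$ is bounded, and $\|d\|=O(p_j)$.*

*Proof.* Sort the iterations into finitely many classes according to $j$, $\sigma$, and the signs ($+$, $-$, or $0$) of the components of $u^+$. By (2.3), $p$ has the same signs as $u^+$. Fix one iteration in each class, with vectors $\hat u^+$ and $\hat p$. Every iteration in that class has the same $T$ and $g$, so two applications of (2.4) give

$$\sum_i|u_i^+|\,|\hat p_i|=\hat p_j,\qquad \sum_i|\hat u_i^+|\,|p_i|=p_j.$$

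The four vectors have the same support. Hence $u^+=O(1)$ and $p=O(p_j)$. Finally, $\lambda^+=g-T^{-T}u^+$ and $d=-Tp$. □

LEMMA 3. *If $\inf_k\theta^k>0$, then $(r^k,\lambda^k)$ converges to a stationary pair.*

*Proof.* By (2.2) and Lemma 2, the $\delta_i$ are bounded above and away from zero. So $d$ is bounded, by (2.3). Then (2.6) and the bound for mirror lines give $\beta_1\ge c$, and (2.8) gives $p_j=O(\Delta_k)$. By Lemma 2 and (2.5),

$$\|d\|=O(\Delta_k),\qquad s_i(u_i^+)^2=O(\Delta_k)\quad(1\le i\le m). \tag{3.3}$$

By (3.2), every cluster point of $(r^k,\lambda^{k+1})$ is stationary. In view of Lemma 1(b), it remains to show that $r^k$ converges.

Taking $i=j$ in (3.3) gives $\sigma^T\lambda^+\to1$, so $\|\lambda^+\|\ge c$ for large $k$. On the unit sphere of the null space of $A$, the $(n+1)$st largest modulus of a component is continuous and positive, hence bounded away from zero. Thus $n+1$ components of $\lambda^+$ have modulus at least some fixed $c$. By (3.3), their indices form a set $I_k$ with

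$$\psi(r^k)-|r_i^k|=O(\Delta_k)\qquad(i\in I_k).$$

Now consider, in iteration $k$, the $n+1$ lines whose values at $t=\alpha$ are $|r_i^{k+1}|$, $i\in I_{k+1}$. These values are at least $\psi(r^k)-\eta_k$, where $\eta_k=O(\Delta_k+\Delta_{k+1})$. There are two possibilities.

- One of these lines is at or below the leader at $t=\alpha$. Then $\alpha p_j\le\eta_k$, and Lemma 2 gives $\|\alpha d\|=O(\eta_k)$.
- All of them are above the leader at $t=\alpha$. Then their breakpoints were passed, so they all fall. They start below $\psi(r^k)$, so $|\alpha d_i|\le\eta_k$ for $i\in I_{k+1}$. By Definition 2 these components determine $\alpha d$, and again $\|\alpha d\|=O(\eta_k)$.

Since $\sum_k\eta_k<\infty$, the sequence $\{r^k\}$ converges. □

LEMMA 4. *If $\inf_k\theta^k>0$, then the limit $(\bar r,\bar\lambda)$ in Lemma 3 is an optimal pair.*

*Proof.* All iterations in this proof have $k$ sufficiently large. Suppose that $\mu_h<0$ for some $h\in\mathcal A$. If $h\ne j$ in some iteration, then $p_h<0$ by (2.3), and

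$$\psi(r^+)-|r_h^+|\ge s_h-\alpha p_h>\psi(r)-|r_h|>0.$$

So $h\ne j$ in the next iteration too, and this gap increases forever. That contradicts $h\in\mathcal A$.

Hence $j=h$ in every iteration, and no other $\mu_i$ is negative. Thus $\mu_i>0$ on $B$ and $\sum_{i\in B}\mu_i>1$. Since $j$ and $\sigma_j$ never change, *no breakpoint is passed*. We shall contradict this.

For $i\in B$, let $\nu_i=2\mu_i$ if $i$ is marked at the start of the iteration, and $\nu_i=\mu_i$ otherwise. By (2.2) and (2.6),

$$\alpha_i=1-\theta+\theta/\nu_i+o(1)\qquad(i\in B). \tag{3.4}$$

These breakpoints are bounded above and away from zero. Any others tend to infinity, because $d\to0$. Since $\theta\ge c$ and the $\nu_i$ take finitely many values, the lines of $B$ cross first, in order of nonincreasing $\nu_i$.

We claim that eventually *one fixed index $l$ is the only maximizer of $\nu$*. This is trivial if $|B|=1$. Otherwise let $M=\max_{i\in B}\mu_i$, and note that $c\le1-\tau^k\le1-\tau$.

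- Suppose that some iteration starts without a mark. Its first index $l$ has $\mu_l=M$. If no other index attains $M$, then $l$ is the only maximizer in the next iteration, marked or not. If another index attains $M$, then $\mu_\ell=M$ and (2.7) holds, so $l$ is marked and is again the only maximizer. No index other than $l$ has been marked, so the argument repeats indefinitely.
- Suppose instead that every iteration marks its first index $l$. It suffices to show that $2\mu_l>M$, for then $l$ is the only maximizer in the next iteration. This is clear if $\mu_l=M$. If $\mu_l<M$, then $l$ can be first only because it already carries the mark. Hence $\mu_\ell=M$, and (2.7) gives $M\le(2-\tau)\mu_l+o(1)<2\mu_l$.

By the claim and (3.4), $\alpha_l/\alpha_i\le1-c$ for $i\in B-\{l\}$. As no breakpoint is passed, $\alpha=\tau^k\alpha_l$. Therefore

$$\frac{s_i^{k+1}}{s_l^{k+1}}=\frac{1-\tau^k\alpha_l/\alpha_i}{1-\tau^k}\cdot\frac{s_i^k}{s_l^k}\ge(1+\tau c)\frac{s_i^k}{s_l^k}.$$

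So $s_i/s_l\to\infty$. Since $p_i=s_i/\alpha_i$, eventually $p_i\ge p_l>0$ for all $i\in B$. Now (3.1) gives

$$p_j\ge(1-\mu_j)p_l>p_l.$$

Thus line $l$ falls. It is the only line crossing at the first breakpoint, so that breakpoint is passed, a contradiction. □

THEOREM 5. *Under the Assumption, every run of Algorithm 1 converges to an optimal pair, and every run of Algorithm 2 has an optimal pair as a cluster point.*

*Proof.* If $\inf_k\theta^k>0$, as is always the case for Algorithm 1, apply Lemmas 3 and 4. Otherwise, by boundedness, there is a subsequence on which $\theta^k\to0$ and $(r^k,\lambda^k)$ converges. Both terms of $\rho$ in (2.1) tend to zero along it. The first term shows, by (3.2), that the limit is stationary. The second shows that $\mu\ge0$. □

## 4. Quadratic convergence.

Let $(r^*,\lambda^*)$ be the optimal pair, which is unique by Lemma 1. Put

$$\varepsilon_k=\|r^k-r^*\|+\|\lambda^k-\lambda^*\|.$$

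LEMMA 6. *For each run of Algorithm 2 there are $\bar\varepsilon,C>0$ such that $\varepsilon_k\le\bar\varepsilon$ implies $\varepsilon_{k+1}\le C\varepsilon_k^2$.*

*Proof.* Let $\varepsilon=\varepsilon_k$ be small, and let $B=\mathcal A(r^*)-\{j\}$. The constants below are uniform in $j$ and $\sigma$, which take finitely many values. We have

$$s_i=O(\varepsilon),\quad u_i=\mu_i+O(\varepsilon)\quad(i\in B);\qquad s_i\ge c,\quad u_i=O(\varepsilon)\quad(i\notin B).$$

Also $\mu_i>0$ on $\mathcal A(r^*)$. Hence $\theta=O(\varepsilon)$, and $\delta_i=|u_i|+O(\varepsilon)$ for every $i$, marked or not.

*The multipliers.* For $i\in B$, (2.3) and Lemma 2 give $p_i=s_iu_i^+/\delta_i=O(\varepsilon)$. By Lemma 1(c), $d=O(\varepsilon)$, and so $p=O(\varepsilon)$. For $i\notin B$, the same equation now gives

$$u_i^+=\delta_ip_i/s_i=O(\varepsilon^2).$$

That is, $\lambda_i^+=O(\varepsilon^2)$ off $\mathcal A(r^*)$, and $\sigma^T\lambda^+=1+O(\varepsilon^2)$. By Lemma 1(b), $\lambda^+-\lambda^*=O(\varepsilon^2)$.

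*The stepsize.* It follows that $\alpha_i=\delta_i/u_i^+=1+O(\varepsilon)$ for $i\in B$. All other breakpoints exceed $2$, since $d=O(\varepsilon)$. Let $h$ maximize $p_i$ over $B$. By (3.1),

$$0<p_j\le(1-\mu_j)p_h<p_h. \tag{4.1}$$

So line $h$ rises, and $\beta_1\le\beta\le\alpha_h$. Since $\tau^k\ge1-\theta$, (2.8) gives $\alpha=1+O(\varepsilon)$.

*The residual.* For $i\in B$,

$$\sigma_jr_j^+-\sigma_ir_i^+=s_i(1-\alpha/\alpha_i)=O(\varepsilon^2).$$

These differences vanish at $r^*$. By Lemma 1(c), $r^+-r^*=O(\varepsilon^2)$. □

THEOREM 7. *Let* (1.1) *be primal and dual nondegenerate, with $\psi^*>0$. Then every run $\{(r^k,\lambda^k)\}$ of Algorithm 2, with the line search of Fig. 1, converges quadratically to the optimal pair $(r^*,\lambda^*)$.*

*Proof.* By Theorem 5, some $\varepsilon_k$ is less than $\min(\bar\varepsilon,1/(2C))$. From that iteration on, Lemma 6 gives $\varepsilon_{k+1}\le C\varepsilon_k^2\le\varepsilon_k/2$. □

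*Note.* In [1] the multipliers are written $\lambda=Z^Tw$, where the rows of $Z$ are a basis for the null space of $A$. Since $Z^T$ is injective, Theorem 7 is equivalent to the quadratic convergence of $(r^k,w^k)$ stated in [1, Theorem 16].

## 5. Two remarks on the line search.

Nothing in this section is needed for Theorem 7.

**5.1. Coincident breakpoints.** The purpose of (2.7) in [1] is to separate breakpoints whose multipliers are equal. The printed procedure, however, takes $\ell$ from the next *strictly* larger breakpoint, and so overlooks an exact tie. With that rule, convergence to the solution can fail. Take

$$A=\begin{bmatrix}2&1&0\\2&0&1\end{bmatrix},\qquad b=(1,1,1)^T,\qquad\lambda^0=0.$$

The null space of $A$ is spanned by $(-1,2,2)^T$. The Assumption holds, with $\psi^*=3/5$.

Let $r=b+\xi(4,-1,3)^T$ with $0<\xi<1$, and suppose there is no mark. Since $\lambda_2=\lambda_3$ in every iteration, (2.3) gives $p_2/s_2=p_3/s_3$, so $d$ points toward $b$. Lines 2 and 3 both cross the leader at $b$, and line 2 rises. The next strictly larger breakpoint belongs to the mirror of the leader, and (2.7) fails with $\ell=1$.

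Thus no mark is set, and $\xi$ is replaced by $(1-\tau^k)\xi$. The iterates converge to $b$, where $\psi=1$. Counting lines 2 and 3 separately, as in Fig. 1, removes this failure.

**5.2. Recomputed breakpoints.** The displayed procedures of [1] compute the breakpoints once, against the leader, as does the proof of [1, Lemma 14]. We have done the same. The informal discussion in [1, §2.2] also suggests a variant in which Step 1 visits the successive kinks of $\psi(r+td)$.

Theorems 5 and 7 hold for this variant, with Steps 2 and 3 unchanged, *provided that distinct stationary pairs have distinct values of $\psi$*. We make no claim for the variant without that proviso.

To see this, note that (2.8) and the treatment of the first breakpoint are unaffected. Only two arguments change. In Lemma 3, all cluster points of $(r^k,\lambda^{k+1})$ are stationary and have the same value of $\psi$, so the proviso gives convergence at once. In Lemma 6, the bound $\beta\le\alpha_h$ must be replaced. The value of line $h$ at $\beta$ is at most $\psi(r+\beta d)\le\psi(r)-\beta_1p_j$, so

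$$(\beta-\alpha_h)(p_h-p_j)\le(\alpha_h-\beta_1)p_j.$$

By (4.1), $p_h-p_j\ge\mu_jp_j$. Hence $\beta\le\alpha_h+(\alpha_h-\beta_1)/\mu_j=1+O(\varepsilon)$, as required.

## 6. Conclusions.

On nondegenerate problems, the convergence theory of the Coleman–Li method rests on the step equations (2.3) and the orthogonality relation (2.4). Changes in the index of the largest residual need no separate theory, because the estimates are uniform over finitely many choices of that index. The marking rule is needed only in Lemma 4, where it prevents the iterates from jamming at a nonoptimal vertex.

## REFERENCES

[1] T. F. Coleman and Y. Li, *A global and quadratically convergent method for linear $l_\infty$ problems*, SIAM J. Numer. Anal., 29 (1992), pp. 1166–1186.

[2] ———, *A globally and quadratically convergent affine scaling method for linear $l_1$ problems*, Math. Programming, 56 (1992), pp. 189–222.

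[3] J. E. Dennis, Jr. and J. J. Moré, *Quasi-Newton methods, motivation and theory*, SIAM Rev., 19 (1977), pp. 46–89.

[4] I. I. Dikin, *On the speed of an iterative process*, Upravlyaemye Sistemi, 12 (1974), pp. 54–60.

[5] R. D. C. Monteiro, T. Tsuchiya, and Y. Wang, *A simplified global convergence proof of the affine scaling algorithm*, Ann. Oper. Res., 46/47 (1993), pp. 443–482.

[6] D. P. O'Leary, *On bounds for scaled projections and pseudoinverses*, Linear Algebra Appl., 132 (1990), pp. 115–117.

[7] R. Saigal, *A simple proof of a primal affine scaling method*, Ann. Oper. Res., 62 (1996), pp. 303–324.

[8] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

[9] M. J. Todd, *A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Oper. Res., 38 (1990), pp. 1006–1018.

[10] P. Tseng and Z.-Q. Luo, *On the convergence of the affine-scaling algorithm*, Math. Programming, 56 (1992), pp. 301–319.

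[11] R. J. Vanderbei and J. C. Lagarias, *I. I. Dikin's convergence result for the affine-scaling algorithm*, Contemp. Math., 114 (1990), pp. 109–119.
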